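# Scaling Bandits by Counting Wrong Decisions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Scaling Multi-Armed Bandit (S-MAB), a learner chooses both which arms to play and how many. The main theorem of Fouché, Komiyama and Böhm states that their scaling policy, KL-S, has logarithmic pull regret on top of any base bandit of logarithmic regret. We give a short proof that counts wrong scaling decisions and uses no outside result except Hoeffding's inequality.

One qualification is unavoidable: the policy analysed in the original proof and the policy printed in the pseudo-code use different confidence indices. For the analysed policy, we prove the theorem with no additional assumption. For the printed policy, we show that it is false, even with Thompson Sampling. Our proof still covers the printed policy with CUCB or MP-KL-UCB, and with every base bandit of logarithmic regret after a one-line change.

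**KEYWORDS:** Bandit Algorithms; Multiple Plays; Pull Regret; Thompson Sampling

## 1 INTRODUCTION

### 1.1 Motivation

A multiple-play bandit algorithm learns which $L$ of $K$ arms are best, for a given $L$. In the S-MAB [5], the learner must also find the largest number $L^*$ of arms whose average reward exceeds a target $\eta^*$. A *base bandit* selects the arms, and a *scaling policy* adjusts their number $L_t$ after each round.

**Example 1 (Three Sensors).** *Three sensors return a useful reading with probabilities $1$, $1/2$ and $0$. An operator wants more than $7/8$ of her queries to be useful. She should query only the first sensor, so $L^*=1$. To learn this, she must rule out each of the other two as a worthwhile addition.*

Theorem 4.3 of [5] bounds the expected pull regret, $\mathbb E\sum_{t\le T}|L_t-L^*|$, by $O(\log T)$. A proof has to control three sources of error:

**E1: Bad estimates.** The arms played are the wrong ones, or their empirical means are inaccurate.

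**E2: Stalls.** The policy stays below $L^*$ because a confidence index is too low.

**E3: False alarms.** The policy scales up from $L^*$ because a confidence index is too high.

### 1.2 Contributions

**We give a short proof of logarithmic pull regret.** Each wrong decision costs at most $K^2$, and three elementary counts handle E1–E3. Section 4 contains the whole argument.

**We show that the printed statement needs a correction.** With the printed policy, an arm can cause false alarms without being played. On Example 1, Scaling Thompson Sampling (S-TS) has pull regret $\Omega(T^{1/4})$ (Section 5). The theorem therefore cannot be proved for the printed policy and all base bandits.

**We recover the guarantee for implementable policies.** The same proof applies to the printed policy with optimistic base bandits. It applies with any base bandit of logarithmic regret if scaling up sets $L_{t+1}=K$.

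## 2 RELATED WORK

The closest work is [5], which introduces the model, the policy and the theorem. We know of no later simplification or correction. Its proof tracks four families of events over windows of $K$ rounds. It then bounds four terms, one of them through a boundary-crossing theorem of Maillard [9]. We keep two of its ideas: $K$ correct decisions bring $L_t$ to $L^*$, and a false alarm can be charged to a subsequent play. We dispense with the window decomposition and the boundary-crossing theorem. This also replaces an $O(\log\log T)$ term by a constant.

Charging errors to sample sizes is standard in the analysis of UCB [2]. The index of KL-S is the KL-UCB+ index of Garivier and Cappé [6]. To bound its underestimation, we use the waiting-time argument of Honda [7], who traces it to his work with Takemura. We evaluate the resulting expectation by the method of types [4].

The base bandits we consider are CUCB [3], MP-KL-UCB and Multiple-Play Thompson Sampling (MP-TS), in the forms given in [8]. Our auxiliary lemma on MP-TS follows Agrawal and Goyal [1] and the multiple-play adaptations in [5, 8]. The main proof does not use it.

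## 3 SCALING BANDITS

### 3.1 Problem Definition

There are $K$ Bernoulli arms with means $1\ge\mu_1>\dots>\mu_K\ge0$. Write $[l]=\{1,\dots,l\}$ and $m_l=\frac1l\sum_{i\le l}\mu_i$, which decreases in $l$. As in [5], assume $m_{L^*}>\eta^*>m_{L^*+1}$, and set

$$\Delta=\min\{m_{L^*}-\eta^*,\ \eta^*-m_{L^*+1}\}>0.$$

If $L^*=K$, omit the conditions involving $m_{K+1}$.

In round $t$, the base bandit plays a set $I(t)$ of $L_t$ arms and observes their rewards. The first round has $L_1=K$. The two regrets are

$$\mathrm{PReg}(T)=\sum_{t=1}^T|L_t-L^*|,\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Big(\sum_{i\le L_t}\mu_i-\sum_{i\in I(t)}\mu_i\Big).$$

We draw each arm's reward sequence in advance and let $\bar\mu_{i,n}$ be the mean of its first $n$ entries. Let $N_i(t)\ge1$ count the plays of arm $i$ up to and including round $t$, and let $\hat\mu_i(t)=\bar\mu_{i,N_i(t)}$.

### 3.2 The Scaling Policy (KL-S)

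Let $d(x,q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$. After round $t$, the index of arm $i$ is

$$b_i(t)=\max\Big\{q\in[0,1]:\ N_i(t)\,d(\hat\mu_i(t),q)\le\log\frac{t+1}{N_i(t)}\Big\}\ \ge\ \hat\mu_i(t).$$

Given a value $c_t$ for one additional arm, KL-S computes

$$\hat\eta_t=\frac1{L_t}\sum_{i\in I(t)}\hat\mu_i(t),\qquad \hat B_t=\frac{L_t\hat\eta_t+c_t}{L_t+1}.$$

It then takes one of three decisions:

- **Down**, if $\hat\eta_t\le\eta^*$. It sets $L_{t+1}=\max(L_t-1,1)$.
- **Up**, if $\hat\eta_t>\eta^*$, $L_t<K$ and $\hat B_t>\eta^*$. It sets $L_{t+1}=L_t+1$.
- **Stay**, otherwise. It sets $L_{t+1}=L_t$.

Two choices of $c_t$ occur in [5]:

- The **analysed rule** takes $c_t=b_{L_t+1}(t)$, the index of the truly $(L_t+1)$-th best arm. This is the quantity bounded in the original proof [5, Section 8.2]. Computing it requires the order of the means.
- The **printed rule** takes $c_t$ to be the $(L_t+1)$-th largest index [5, Eq. (4) and Algorithm 1].

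We read $\hat\eta_t$ and $\Delta$ in terms of averages, following Eq. (4) and the text of [5]. Its Line 22 and its formula for $\Delta$ omit the division by the number of arms.

## 4 THEORETICAL ANALYSIS

### 4.1 Preliminaries

Hoeffding's inequality states that each of the events $\bar\mu_{i,n}\ge\mu_i+\epsilon$ and $\bar\mu_{i,n}\le\mu_i-\epsilon$ has probability at most $e^{-2n\epsilon^2}$. Also, since $u(1-u)\le1/4$,

$$d(x,p)-d(x,q)=\int_q^p\frac{u-x}{u(1-u)}\,du\ \ge\ 2(p-q)^2\qquad(0\le x\le q\le p<1).\tag{1}$$

Taking $q=x$ shows that, for any fixed $a\ge1/2$,

$$b_i(t)\le U_i(t):=\hat\mu_i(t)+\sqrt{a\log(t+1)/N_i(t)}.$$

**Definition 1 (Logarithmic regret [5]).** Round $t$ is a *mistake* if $I(t)\ne[L_t]$. Let $M(T)$ count the mistakes up to round $T$. The base bandit has *logarithmic regret* if $\mathbb E M(T)\le C\log T$ for a distribution-dependent constant $C$.

**Definition 2 (Optimism).** The base bandit is *optimistic* if, in each round $t+1\ge2$, it plays the $L_{t+1}$ arms with the largest scores $u_i(t)$, where $b_i(t)\le u_i(t)\le U_i(t)$.

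**Remark 1.** *CUCB is optimistic, since its score is $U_i(t)$ with $a=3/2$. So is MP-KL-UCB, with $a=1/2$, since its score is $b_i(t)$ with the threshold raised to $\log(t+1)$. Section 7 verifies that both algorithms, and MP-TS, have logarithmic regret.*

### 4.2 Regret Bound

**Theorem 1 (Logarithmic Pull Regret).** *Let the base bandit have logarithmic regret with constant $C$. Suppose that one of the following holds:*

- **(a)** *KL-S uses the analysed rule.*
- **(b)** *KL-S uses the printed rule, and the base bandit is optimistic.*
- **(c)** *KL-S uses the printed rule, and "up" is changed to set $L_{t+1}=K$.*

*Let $\kappa(\epsilon)=\sum_{n\ge1}n^2e^{-2n\epsilon^2}<\infty$, and take $a=1/2$ in cases (a) and (c). Then, for all $T\ge2$,*

$$\mathbb E\,\mathrm{PReg}(T)\le K^2\Big(1+2C\log T+K\,\frac{4a\log T+3}{\Delta^2}+K\kappa(\Delta)\Big),\qquad \mathbb E\,\mathrm{Reg}(T)\le KC\log T.$$

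Case (a) is Theorem 4.3 of [5] for the rule that its proof treats. Cases (b) and (c) are implementable versions.

The *correct* decision is "up" if $L_t<L^*$, "stay" if $L_t=L^*$, and "down" if $L_t>L^*$. Let $W$ count the wrong decisions in rounds $t<T$.

**Lemma 2 (Cost of wrong decisions).** $\mathrm{PReg}(T)\le K^2(1+W)$.

*Proof.* Cut the rounds $1,\dots,T$ after each wrong decision, giving $1+W$ blocks. Correct decisions bring $L_t$ to $L^*$ in at most $K$ steps, possibly by way of $K$ in case (c), and then keep it there. So each block has at most $K$ rounds with $L_t\ne L^*$, each costing less than $K$. ∎

**Lemma 3 (Three counts).** *For every arm $i$ and every $\epsilon>0$:*

- **(i)** $\mathbb E\,\#\{t:\ i\in I(t),\ |\hat\mu_i(t)-\mu_i|\ge\epsilon\}\le1/\epsilon^2$.
- **(ii)** $\mathbb E\,\#\{t:\ b_i(t)<\mu_i-\epsilon\}\le\kappa(\epsilon)$.
- **(iii)** $\mathbb E\,\#\{t<T:\ i\in I(t+1),\ U_i(t)\ge\mu_i+\epsilon\}\le(4a\log T+2)/\epsilon^2$.

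*Proof.* (i) The counted rounds have distinct values of $n=N_i(t)$. By Hoeffding's inequality, their expected number is at most $\sum_{n\ge1}2e^{-2n\epsilon^2}\le1/\epsilon^2$.

(ii) Put $q=\mu_i-\epsilon$. We may assume $q>0$ and $\mu_i<1$, as the count is otherwise zero. A counted round with $N_i(t)=n$ and $\hat\mu_i(t)=x$ satisfies $x<q$ and $t<ne^{nd(x,q)}$, by the definition of the index. Thus a pair $(n,x)$ accounts for at most $ne^{nd(x,q)}$ rounds. By the binomial formula, it occurs with probability at most

$$\Pr[\bar\mu_{i,n}=x]=\Pr[\mathrm{Bin}(n,x)=nx]\;e^{-nd(x,\mu_i)}\le e^{-nd(x,\mu_i)}.$$

By (1), the product of these two bounds is at most $ne^{-2n\epsilon^2}$. Now sum over the at most $n$ possible values $x<q$, and over $n$.

(iii) The counted rounds again have distinct values of $n=N_i(t)$. Each has $n\le4a\log T/\epsilon^2$ or $\bar\mu_{i,n}\ge\mu_i+\epsilon/2$. The second alternative contributes at most $\sum_{n\ge1}e^{-n\epsilon^2/2}\le2/\epsilon^2$ in expectation. ∎

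*Proof of Theorem 1.* Only mistakes contribute to $\mathrm{Reg}(T)$, and each contributes at most $K$. This gives the second bound. For the first, we charge each wrong decision to a mistake or to a round counted in Lemma 3 with $\epsilon=\Delta$.

**E1: Bad estimates.** If round $t$ is a mistake, charge its decision to that mistake. If a played arm has $|\hat\mu_i(t)-\mu_i|\ge\Delta$, charge it to (i).

In every other round, writing $l=L_t$, we have $|\hat\eta_t-m_l|<\Delta$. The policy then decides "down" exactly when $l>L^*$, so only stalls and false alarms remain. For both we use the identity

$$c_t-\mu_{l+1}=(l+1)(\hat B_t-m_{l+1})-l(\hat\eta_t-m_l).\tag{2}$$

**E2: Stalls.** Here $l<L^*$ and $\hat B_t\le\eta^*\le m_{l+1}-\Delta$, so (2) gives $c_t<\mu_{l+1}-\Delta$. Under either rule, $c_t\ge\min_{i\le l+1}b_i(t)$. Hence some arm $i\le l+1$ has $b_i(t)<\mu_i-\Delta$. Charge the decision to (ii).

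**E3: False alarms.** Here $l=L^*$ and $\hat B_t>\eta^*\ge m_{l+1}+\Delta$, so (2) gives $c_t>\mu_{l+1}+\Delta$. If round $t+1$ is a mistake, charge the decision to it. Otherwise,

$$\text{round }t+1\text{ plays an arm }j\ge l+1\text{ with }U_j(t)\ge c_t.\tag{3}$$

We check this in each case:

- **(a)** Arm $j=l+1$ is played, and $U_j(t)\ge b_j(t)=c_t$.
- **(b)** Arm $j=l+1$ is played, so its score is among the $l+1$ largest. At least $l+1$ arms have $u_i(t)\ge b_i(t)\ge c_t$. Hence $U_j(t)\ge u_j(t)\ge c_t$.
- **(c)** At least $l+1$ arms have index at least $c_t$, so one of them has $j\ge l+1$. All arms are played.

By (3), $U_j(t)>\mu_j+\Delta$. Charge the decision to (iii).

Each mistake is charged at most twice. Summing Lemma 3 over the arms gives

$$\mathbb EW\le2C\log T+K\Big(\frac1{\Delta^2}+\kappa(\Delta)+\frac{4a\log T+2}{\Delta^2}\Big),$$

and Lemma 2 completes the proof. ∎

## 5 LIMITS OF THE PRINTED RULE

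This section considers the unmodified printed rule with an arbitrary base bandit of logarithmic regret. The only step of the proof that can fail is (3), so part of the theorem survives.

**Corollary 4.** *The bound on $\mathbb E\,\mathrm{Reg}(T)$ still holds, and the rounds with $L_t\ne L^*+1$ contribute $O(\log T)$ to $\mathbb E\,\mathrm{PReg}(T)$.*

*Proof.* The bound on $\mathrm{Reg}(T)$ and the charges in E1 and E2 do not use (3). Cut the rounds only after the wrong decisions charged there. Within each block, $L_t$ reaches $L^*$ in at most $K$ steps and then remains in $\{L^*,L^*+1\}$. ∎

The time spent at $L^*+1$, however, need not be logarithmic. Take $K=3$ and $L^*=1$. By Lemma 3(i), almost surely every played arm is eventually estimated with error less than $\Delta$. From then on, $L_t\ge2$ implies $\hat\eta_t<m_2+\Delta\le\eta^*$, and the policy scales down. Thus, for any base bandit,

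$$\text{almost surely, only finitely many rounds have }L_t=3.\tag{4}$$

**Proposition 5 (A base bandit without mistakes).** *Let $K=3$ and $L^*=1$, and let the base bandit always play $[L_t]$. Then $\mathbb E\,\mathrm{PReg}(T)/T\to1/2$.*

*Proof.* Almost surely, arm 3 is played finitely often by (4), so $b_3(t)\to1$. Arm 1 is always played, so $\hat\mu_1(t)\to\mu_1>\eta^*$. When $L_t=1$, we have $\hat\eta_t=\hat\mu_1(t)$ and $c_t\ge\min\{\hat\mu_1(t),b_3(t)\}$. Both eventually exceed $\eta^*$, which forces "up". So $L_t$ eventually alternates between 1 and 2, and bounded convergence gives the claim. ∎

This base bandit satisfies Definition 1 with $C=0$, but it knows the order of the arms. The failure also occurs for MP-TS, which has logarithmic regret on every instance.

In round $t$, MP-TS draws independent samples $\theta_i(t)\sim\mathrm{Beta}(s+1,n-s+1)$, where arm $i$ has had $s$ successes in $n$ earlier plays. It plays the $L_t$ arms with the largest samples. Call round $t$ an *$(i,x)$-miss* if arm $i$ is omitted while some played arm has a sample at most $x$. We prove the following lemma in Section 7.2.

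**Lemma 6 (MP-TS).** *Let each $L_t$ be determined by the past. Then MP-TS has logarithmic regret. Moreover, for $0<x<\mu_i$, the expected total number of $(i,x)$-misses is finite.*

**Proposition 7 (S-TS has polynomial pull regret).** *Let $\mu=(1,\frac12,0)$ and $\eta^*=\frac78$. With MP-TS and the printed rule,*

$$\Pr[\mathrm{PReg}(T)\le T^{1/4}]\to0\qquad(T\to\infty).$$

*Proof.* Put $n=\lfloor\log_5T\rfloor$. Let $G_T$ be the event that $M(T)\le\sqrt T$ and that no round after round $n$ has $L_t=3$, is a $(1,\frac56)$-miss, or is a $(2,\frac25)$-miss. By (4), Lemma 6 and Markov's inequality, $\Pr[G_T]\to1$.

Suppose that $T$ is large, $G_T$ holds and $\mathrm{PReg}(T)\le T^{1/4}$. Then some $t\in[T/2,T)$ has $I(t)=\{1\}$ and $L_{t+1}=1$, since at most $\sqrt T+2T^{1/4}$ rounds fail these conditions.

In that round $\hat\eta_t=b_1(t)=1$. The policy did not scale up, so $b_3(t)\le c_t\le3/4$. Writing $N=N_3(t)$, we have $b_3(t)=1-(N/(t+1))^{1/N}$. Therefore

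$$N4^N\ge t+1>5^n/2>n4^n.$$

So $N>n$, and the $(n+1)$-th play of arm 3 occurs in a round $\tau$ with $n<\tau\le T$. On $G_T$ there are two possibilities:

- Arm 1 is omitted in round $\tau$, and so $\theta_3(\tau)>5/6$.
- $I(\tau)=\{1,3\}$, and so $\theta_3(\tau)>2/5$. In this case $\tau$ is among the first $\lfloor T^{1/4}\rfloor$ rounds with $L_t=2$.

In a round preceded by exactly $n$ plays of arm 3, its sample exceeds $x$ with conditional probability $(1-x)^{n+1}$. Whether a round is among the first $\lfloor T^{1/4}\rfloor$ with $L_t=2$ is known before its samples are drawn. A union bound and $T<5^{n+1}$ therefore give

$$\Pr[G_T,\ \mathrm{PReg}(T)\le T^{1/4}]\le T\Big(\frac16\Big)^{n+1}+T^{1/4}\Big(\frac35\Big)^{n+1}\le\Big(\frac56\Big)^{n+1}+\Big(\frac{81}{125}\Big)^{(n+1)/4}.$$

The right-hand side tends to zero. ∎

## 6 CONCLUSION

Logarithmic pull regret follows from one deterministic observation and three counts. The argument needs each false alarm to lead to a mistake or to a new sample of an overestimated arm. The rule analysed in [5] has this property. The printed rule has it with an optimistic base bandit, or when scaling up plays all arms. With Thompson Sampling, the unmodified printed rule can have polynomial pull regret, and the change in Theorem 1(c) restores the logarithmic bound.

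## REFERENCES

[1] S. Agrawal and N. Goyal. 2013. Further Optimal Regret Bounds for Thompson Sampling. In *AISTATS*, 99–107. arXiv:1209.3353.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. 2002. Finite-time Analysis of the Multiarmed Bandit Problem. *Machine Learning* 47, 235–256.

[3] W. Chen, Y. Wang, and Y. Yuan. 2013. Combinatorial Multi-Armed Bandit: General Framework and Applications. In *ICML*, 151–159.

[4] T. M. Cover and J. A. Thomas. 2006. *Elements of Information Theory* (2nd ed.), Section 11.1. Wiley.

[5] E. Fouché, J. Komiyama, and K. Böhm. 2019. Scaling Multi-Armed Bandit Algorithms. In *KDD*. doi:10.1145/3292500.3330862.

[6] A. Garivier and O. Cappé. 2011. The KL-UCB Algorithm for Bounded Stochastic Bandits and Beyond. In *COLT*, 359–376. arXiv:1102.2490.

[7] J. Honda. 2019. A Note on KL-UCB+ Policy for the Stochastic Bandit. arXiv:1903.07839.

[8] J. Komiyama, J. Honda, and H. Nakagawa. 2015. Optimal Regret Analysis of Thompson Sampling in Stochastic Multi-armed Bandit Problem with Multiple Plays. In *ICML*, 1152–1161. arXiv:1506.00779.

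[9] O.-A. Maillard. 2017. Boundary Crossing for General Exponential Families. In *ALT*, 151–184.

## 7 PROOFS FOR THE BASE BANDITS

This section checks that the usual base bandits satisfy the hypothesis of Theorem 1, and supplies the lemma used in Proposition 7. Note that every mistake omits some arm $i$ and plays some arm $j>i$.

### 7.1 Optimistic Base Bandits

Round 1 is never a mistake. If round $t+1$ omits $i$ and plays $j>i$, then $U_j(t)\ge u_j(t)\ge u_i(t)\ge b_i(t)$. With $\epsilon=(\mu_i-\mu_j)/2$, either $b_i(t)<\mu_i-\epsilon$ or $U_j(t)\ge\mu_j+\epsilon$. Summing Lemma 3(ii) and (iii) over the pairs $i<j$ gives $\mathbb EM(T)=O(\log T)$. ∎

### 7.2 Proof of Lemma 6

Fix an arm $i$ and a threshold $x\in(0,1)$, and let $S_n=n\bar\mu_{i,n}$. Viewing a Beta variable as an order statistic of $n+1$ uniform variables gives

$$F_n(s):=\Pr[\mathrm{Beta}(s+1,n-s+1)>x]=\Pr[\mathrm{Bin}(n+1,x)\le s].$$

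**Misses, for $x<\mu_i$.** Let $H_t$ be the event that fewer than $L_t$ of the other arms have samples above $x$. An $(i,x)$-miss requires $H_t$ and $\theta_i(t)\le x$. If instead $H_t$ holds and $\theta_i(t)>x$, then arm $i$ is played. Given the past, $H_t$ is independent of $\theta_i(t)$. Hence, with $n$ the number of earlier plays of arm $i$,

$$\Pr[\text{miss in round }t\mid\text{past}]\le\Big(\frac1{F_n(S_n)}-1\Big)\Pr[i\in I(t)\mid\text{past}].$$

Each value of $n$ precedes at most one play. The expected number of misses is therefore at most

$$\sum_{n\ge0}\mathbb E\Big[\frac1{F_n(S_n)}-1\Big].\tag{5}$$

Choose $z\in(x,\mu_i)$ such that

$$\rho:=\Big(\frac{\mu_i}{x}\Big)^z\Big(\frac{1-\mu_i}{1-x}\Big)^{1-z}<1.$$

This is possible by continuity, since the expression equals $e^{-d(x,\mu_i)}<1$ at $z=x$. For $n\ge1$, split the expectation in (5) according to the value $s$ of $S_n$.

- If $s<zn$, use $F_n(s)\ge(1-x)\Pr[\mathrm{Bin}(n,x)=s]$ to obtain
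$$\frac{\Pr[S_n=s]}{F_n(s)}\le\frac1{1-x}\Big(\frac{\mu_i}x\Big)^s\Big(\frac{1-\mu_i}{1-x}\Big)^{n-s}\le\frac{\rho^n}{1-x}.$$
- If $s\ge zn$, then $1-F_n(s)\le\Pr[\mathrm{Bin}(n,x)\ge s]\le e^{-2n(z-x)^2}$.

The $n$-th term of (5) is thus at most $n\rho^n/(1-x)+1/(e^{2n(z-x)^2}-1)$. The term $n=0$ equals $x/(1-x)$. So (5) is finite.

**High samples, for $x>\mu_i$.** We count the rounds $t\le T$ in which arm $i$ is played with $\theta_i(t)>x$. Choose $z\in(\mu_i,x)$, and again let $n$ be the number of earlier plays.

At most $\lceil\log T/(2(x-z)^2)\rceil$ plays have $n<\log T/(2(x-z)^2)$. By Hoeffding's inequality, the expected number of plays with $S_n>zn$ is finite. In all remaining rounds,

$$F_n(S_n)\le\Pr[\mathrm{Bin}(n,x)\le zn]\le e^{-2n(x-z)^2}\le1/T,$$

so these rounds contribute at most 1 in expectation. The expected count is $O(\log T)$.

**Mistakes.** Suppose that a round omits $i$ and plays $j>i$, and put $x=(\mu_i+\mu_j)/2$. Either the round is an $(i,x)$-miss, or arm $j$ is played with a sample above $x$. Summing the two bounds over the pairs $i<j$ gives $\mathbb EM(T)=O(\log T)$. ∎
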